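# When Does Sparse Filtering Discard the Radii of the Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse filtering has been described as a soft clustering algorithm that keeps the directions of the samples and discards their radii. In this paper we ask *whether* and *when* the radii are really discarded, and we find that the two halves of this description exclude each other. We first prove that, for almost all weights and data, a batch of $N\ge2$ samples in $O\ge2$ dimensions is determined by its $L$-dimensional representations, up to signs and one common scale, if and only if $N(L-O)\ge L$ and $N\le\min\{L,O(O+1)/2\}$. We then consider arbitrary weights and data, and compute the spectrum of the response of the representations to the radii. Its maximum and its sum are equal, up to absolute constants, to two explicit measures of the softness of the learned clustering. Consequently, an $s$-sparse code either has radial sensitivity of order at least $1/s$, or splits into at least $L/(2s)$ nearly separate groups of features. The order $1/s$ is optimal.

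## 1. Introduction

An unsupervised learning algorithm is characterized by what it removes from the data as much as by what it keeps. If an algorithm is known to ignore the length of its inputs, we may use it when length is a nuisance, and we should avoid it when length carries the signal. Such knowledge is often read off the last step of the algorithm: if every output is projected onto the unit sphere, it seems that lengths cannot survive. This reasoning is unsafe when the samples are not processed one at a time.

### 1.1. Sparse Filtering and Related Work

Sparse filtering (Ngiam et al., 2011) applies a linear map and an absolute value to a batch of samples. It then normalizes each feature across the batch, and each sample across the features. Lederer and Guadarrama (2015) made these normalizations explicit and related the performance of the algorithm to the spectrum of its output. Zennaro and Chen (2018) proved that collinear samples receive identical representations. They concluded that sparse filtering is a soft clustering algorithm under the cosine metric, which retains angular coordinates and drops the radial one. Their argument treats the denominators of the first normalization as constants.

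Work in signal processing bears on the invertibility of such a map. Without normalizations, undoing the absolute value is real phase retrieval (Balan et al., 2006), where $O+1$ generic measurements identify almost every input up to sign (Fickus et al., 2014). Without the absolute value and the second normalization, undoing the first normalization is a problem of blind gain calibration. For this problem Li et al. (2016) found the threshold $N(L-O)\ge L-1$. The two normalizations also form one round of Sinkhorn scaling on the squared entries, and it is known that singular values govern this iteration near its limit (Knight, 2008).

Our quantitative analysis leads to stochastic matrices that are almost idempotent. The exactly idempotent ones are classical (Doob, 1942). When $k$ eigenvalues are close to one, higher-order Cheeger inequalities produce $k$ nearly invariant sets, with losses polynomial in $k$ (Lee et al., 2014; Oveis Gharan and Trevisan, 2014). A variant in Lee et al. (2014) avoids these losses, but it needs an eigenvalue ratio of order $\log^2k$ and gives up a fraction of the sets. In our setting $k$ can be as large as the number of features, and we need all $k$ sets with a constant independent of $k$. To obtain them we adapt the self-improvement idea that Kun (2016) used to decompose sofic approximations into expanders.

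### 1.2. Problem Statement

The theorem of Zennaro and Chen compares two collinear samples inside one batch. To say that radii are discarded is to compare two *batches* that have the same directions and different radii. The denominators of the first normalization then differ, so the radius of one sample can be written into the representations of the others.

This raises a question that does not appear to have been considered: *how much of the radial information in a batch survives sparse filtering?* Since training may drive the weights towards very special matrices, we also want an answer without any assumption on the weights or the data: *which learned representations are insensitive, or nearly insensitive, to the radii?*

### 1.3. Contributions

- We determine exactly when sparse filtering is generically lossless. We also show that losing every sign raises the calibration threshold of Li et al. (2016) by exactly one equation.
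- For all weights and data, we prove that sensitivity to the radii and softness of the learned clustering are equivalent, with constants independent of $N$, $O$, $L$ and the number of clusters.
- We derive a trade-off between sparsity and radial insensitivity, and show that its order is optimal.

### 1.4. Organization

Section 2 fixes the definitions. Section 3 contains the analysis, and Section 4 tests its limits on examples. Sections 5 and 6 discuss the results and conclude. The proofs of the lemmas are in the appendix, and Table 1 collects the notation.

| Symbol | Meaning |
|---|---|
| $N,\ O,\ L$ | Number of samples, original dimension, learned dimension |
| $X,\ x_i$ | Batch in $\mathbb R^{O\times N}$ and its columns |
| $W,\ w_j$ | Weights in $\mathbb R^{L\times O}$ and their rows |
| $Z,\ z_i$ | Learned representations in $\mathbb R^{L\times N}$ and their columns |
| $\circ$ | Entrywise product |
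| $\mathbf 1,\ \mathbf 1_B$ | All-ones vector, indicator vector of a set $B$ |
| $\lVert\cdot\rVert$ | Euclidean norm of a vector, operator norm of a matrix |

*Table 1: Notation.*

## 2. Foundations

### 2.1. Sparse Filtering

We number the steps as Zennaro and Chen (2018) do.

- **A0.** Draw $W$ with independent standard normal entries.
- **A1, A2.** Compute $F=|WX|$, entrywise.
- **A3.** Divide row $j$ of $F$ by its norm $c_j$, obtaining $\tilde F$.
- **A4.** Divide each column of $\tilde F$ by its norm, obtaining $Z$.
- **A5.** Adjust $W$ to decrease $\sum_i\|z_i\|_1$.

After learning, a batch is encoded by A1–A4. We use the exact absolute value. We always assume that $WX$ has no zero row and no zero column, so that A3 and A4 are defined.

### 2.2. Memberships and Co-activation

Let $P=\tilde F\circ\tilde F$. Its rows sum to one. The sum $\mu_i$ of its $i$-th column is the *weight* of sample $i$. The probability vector $p_i=z_i\circ z_i$ is the *membership* of sample $i$ in the features. The $i$-th column of $P$ is $\mu_ip_i$, so

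$$\sum_i\mu_ip_i=\mathbf 1,\qquad \sum_i\mu_i=L. \tag{1}$$

We define the *co-activation matrix*

$$M=\sum_i\mu_i\,p_ip_i^{\top}=KK^{\top},\qquad K=P\,\mathrm{diag}(\mu)^{-1/2}.$$

It is symmetric, positive semidefinite and entrywise non-negative, and $M\mathbf 1=\mathbf 1$. Its eigenvalues are therefore $1=\lambda_1\ge\dots\ge\lambda_L\ge0$. For $g\in\mathbb R^L$, equation (1) gives

$$\mathcal E(g):=g^{\top}(I-M)g=\sum_{j<l}M_{jl}(g_j-g_l)^2=\sum_i\mu_i\,\mathrm{Var}_{p_i}(g). \tag{2}$$

For sets of features we write $M(A,B)=\sum_{j\in A,\,l\in B}M_{jl}$ and $\partial B=M(B,B^c)=\mathcal E(\mathbf 1_B)$.

### 2.3. Hard and Soft Clustering

We call $Z$ a *hard clustering* if any two of its columns are equal or have disjoint supports. This is one-hot coding in which a cluster may own several features.

To measure softness, define a *grouping* $\mathcal B$ as a family, possibly empty, of disjoint non-empty sets of features. Let $U$ be the set of ungrouped features, and let $\Pi=\sum_{B\in\mathcal B}\mathbf 1_B\mathbf 1_B^{\top}/|B|$. The *leakage* of a group and the *residual* of the grouping are

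$$\phi(B)=\frac{\partial B}{|B|}=\frac1{|B|}\sum_i\mu_i\,p_i(B)\bigl(1-p_i(B)\bigr),\qquad R_{\mathcal B}=(I-\Pi)M(I-\Pi).$$

The leakage records how much the samples hesitate between $B$ and its complement. The residual is the weighted second-moment matrix of the vectors $p_i-\Pi p_i$, that is, of what the groups leave unexplained. Our two measures of *softness* are

$$\kappa_\infty=\min_{\mathcal B}\Bigl(\max_{B\in\mathcal B}\phi(B)+\|R_{\mathcal B}\|\Bigr),\qquad \kappa_1=\min_{\mathcal B}\Bigl(\sum_{B\in\mathcal B}\phi(B)+\mathrm{tr}\,R_{\mathcal B}\Bigr),$$

where an empty maximum is zero. The first is small when no group leaks much and the unexplained variation has no strong direction. The second is a soft $k$-means distortion with centroids $u_B=\mathbf 1_B/|B|$. Indeed, expanding the squares and using (1),

$$\sum_B\phi(B)+\mathrm{tr}\,R_{\mathcal B}=\mathrm{tr}\,\Pi+\mathrm{tr}\,M-2\,\mathrm{tr}(M\Pi)=\sum_i\mu_i\Bigl[\sum_Bp_i(B)\|p_i-u_B\|^2+p_i(U)\|p_i\|^2\Bigr]. \tag{3}$$

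## 3. Theoretical Analysis of Radial Information

This section establishes the following thesis:

> *Sparse filtering is sensitive to the radii of the data to the same extent that the clustering it produces is soft.*

Section 3.1 computes the response to a change of the radii, and Section 3.2 determines when it vanishes. Section 3.3 treats generic weights. Section 3.4 proves the thesis quantitatively for all weights, and Section 3.5 connects it to sparsity.

### 3.1. Response to a Change of the Radii

Fix $W$ and multiply each sample $x_i$ by $\sqrt{1+2\rho_i}$, where $\rho_i>-1/2$. To first order, $\rho_i$ is the relative change of the radius. Let $\theta_i$ be the angle between the old and the new representation of sample $i$, and put $Q(\rho)=\mathcal E(P\rho)$.

**Proposition 1.** *The rescaling leaves $Z$ unchanged if and only if $Q(\rho)=0$. If $\tau=2\|\rho\|_\infty<1$, then*

$$\frac{1-\tau}{(1+\tau)^3}\,Q(\rho)\le\sum_i\mu_i\sin^2\theta_i\le\frac{1+\tau}{(1-\tau)^3}\,Q(\rho).$$

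*The non-zero eigenvalues of $Q$, relative to the form $\sum_i\mu_i\rho_i^2$, are the non-zero numbers among $\lambda_k(1-\lambda_k)$, $1\le k\le L$.*

**Proof.** Let $g=P\rho$. The rescaling multiplies $c_j^2$ by $1+2g_j$. The new representation of sample $i$ is thus proportional to $h\circ z_i$, where $h_j=(1+2g_j)^{-1/2}$. Hence

$$\sin^2\theta_i=\mathrm{Var}_{p_i}(h)\big/\mathbb E_{p_i}[h^2].$$

This vanishes if and only if $g$ is constant on the support of $p_i$, which gives the first claim by (2).

If $\tau<1$, then $|2g_j|\le\tau$. So $(h_j-h_l)^2$ lies between $(1+\tau)^{-3}$ and $(1-\tau)^{-3}$ times $(g_j-g_l)^2$, while $1/\mathbb E_{p_i}[h^2]\in[1-\tau,1+\tau]$. Summing with the weights $\mu_i$ gives the inequalities.

Finally, in the coordinates $\sqrt{\mu_i}\,\rho_i$ the matrix of $Q$ is $K^{\top}K-(K^{\top}K)^2$, and $K^{\top}K$ has the same non-zero eigenvalues as $M$. ∎

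Accordingly, we define the *worst-case* and the *total radial sensitivity* as

$$\chi_\infty=\max_k\lambda_k(1-\lambda_k)=\|M-M^2\|,\qquad \chi_1=\sum_k\lambda_k(1-\lambda_k)=\mathrm{tr}(M-M^2).$$

### 3.2. Non-invariance of Soft Clusterings

**Proposition 2.** *The matrix $Z$ is unchanged by every rescaling of the samples if and only if it is a hard clustering.*

**Proof.** By Proposition 1, invariance means $Q=0$. By (2), this says that every $p_k$ is constant on the support of every $p_i$.

Suppose this holds. Taking $k=i$ shows that each $p_i$ is uniform on its support. If two supports meet, each must contain the other. So $Z$ is a hard clustering.

Conversely, in a hard clustering equation (1) forces each $p_i$ to be uniform on its support, and the condition follows. ∎

### 3.3. Homo-representation of Batches

At the opposite extreme, nothing needs to be lost in step A4. If the vectors $p_i$ are linearly independent, the linear system (1) determines $\mu$. Then $\tilde F=Z\,\mathrm{diag}(\mu)^{1/2}$ is recovered from $Z$ alone, without knowledge of $W$.

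We now decide when the whole encoder can be undone. Fix $W$. We say that $Z$ *determines the directions* if every batch $X'$ with the same output has $x_i'\in\mathbb Rx_i$ for all $i$. We say that the encoding is *lossless* if, moreover, $x_i'=\pm\alpha x_i$ with a common $\alpha>0$. Signs and a common scale can never be recovered.

**Theorem 1.** *Let $O,N\ge2$ and $n=\min\{N,L,O(O+1)/2\}$. For Lebesgue-almost every $(W,X)$:*

*(a) the rescalings that leave $Z$ unchanged form, modulo a common factor, a family of dimension $N-n$;*

*(b) $Z$ determines the directions if and only if $N(L-O)\ge L$;*

*(c) the encoding is lossless if and only if $N(L-O)\ge L$ and $N\le\min\{L,O(O+1)/2\}$.*

Thus exactly $n-1$ of the $N-1$ radial degrees of freedom survive.

The proof uses two lemmas, proved in Appendices A.1 and A.2. For $Y\in\mathbb R^{L\times N}$, let $\Sigma(W,Y)$ denote the homogeneous linear system

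$$\mathrm{diag}(g)\,Y=WX'$$

in the unknowns $(g,X')$. We call it *solvable* if it has a solution in which every $g_j$ is non-zero.

**Lemma 1** (Li et al., 2016). *If $L>O$ and $N(L-O)\ge L-1$, then for almost every $(W,X)$ the solutions of $\Sigma(W,WX)$ are the multiples of $(\mathbf 1,X)$.*

**Lemma 2.** *Let $L>O\ge2$, and let $\sigma\in\{\pm1\}^{L\times N}$ have rank at least two. For almost every $(W,X)$, the system $\Sigma(W,\sigma\circ WX)$ is not solvable if $N(L-O)\ge L$, and it is solvable if $N(L-O)=L-1$.*

**Proof of Theorem 1.** We may assume that $WX$ has no zero entry.

(a) Every $p_i$ has full support, so $Q(\rho)=0$ if and only if $P\rho$ is constant. This means $\rho\in\mathbb R\mathbf 1\oplus\ker P$, and it remains to show that $P$ has rank $n$.

Up to row scalings, $P$ has entries $\langle w_jw_j^{\top},x_ix_i^{\top}\rangle$, so its rank is at most $n$. The matrices $xx^{\top}$ span the symmetric matrices. We can therefore choose $x_1,\dots,x_n$ so that the functions $w\mapsto(w\cdot x_i)^2$ are linearly independent, and then $w_1,\dots,w_n$ so that their evaluation matrix is invertible. Hence a minor of order $n$ is a non-zero polynomial in $(W,X)$, and the rank is $n$ almost everywhere.

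(b) Let $N(L-O)\ge L$, and let $X'$ have the same output as $X$. Then

$$WX'=\mathrm{diag}(g)\,(\sigma\circ WX)\,\mathrm{diag}(\alpha)$$

for some positive vectors $g,\alpha$ and some sign matrix $\sigma$. By Lemma 2, applied to each of the finitely many sign matrices, $\sigma$ has rank one. We absorb it into the signs of $g$ and $\alpha$. Lemma 1 then shows that $X'\mathrm{diag}(\alpha)^{-1}$ is a multiple of $X$.

Let $N(L-O)\le L-2$. The system $\Sigma(W,WX)$ has $L+NO$ unknowns and $LN$ equations, so its solution space has dimension at least two. Take a solution $(g,X')$ close to $(\mathbf 1,X)$ and not proportional to it. Then $g>0$, so $X'$ has the same output as $X$. If we had $x_i'=\alpha_ix_i$ for all $i$, then $g_j=\alpha_i$ for all $i,j$, and the two solutions would be proportional.

Let $N(L-O)=L-1$, which forces $L>O$. Take $\sigma$ of rank at least two, and the solution $(g,X')$ given by Lemma 2. Again $X'$ has the same output as $X$. If we had $x_i'=\alpha_ix_i$ for all $i$, then $\sigma_{ji}=\alpha_i/g_j$ would have rank one.

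(c) This follows from (a) and (b). ∎

Theorem 1 also covers trained weights. The objective $J(W)$ of A5 is analytic and homogeneous of degree zero on each open cone cut out by the hyperplanes $w_j\cdot x_i=0$. The Jacobian determinant of a gradient step $W\mapsto W-\eta\nabla J(W)$ therefore tends to one along rays, and so it vanishes only on a null set. Such a step preserves absolute continuity. If $X$ has a density, the theorem thus holds almost surely after A0 and any finite number of gradient steps with prescribed step sizes.

### 3.4. Equivalence of Sensitivity and Softness

Theorem 1 does not say how strongly the radii are encoded, and Proposition 2 concerns only exact invariance. The next theorem is quantitative and needs no genericity.

**Theorem 2.** *For all weights and all batches,*

$$\tfrac12\,\chi_\infty\le\kappa_\infty\le2^{21}\chi_\infty,\qquad \chi_1\le\kappa_1\le10^5\,\chi_1.$$

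The upper bounds rest on two lemmas. Both hold for every symmetric, positive semidefinite, entrywise non-negative matrix with $M\mathbf 1=\mathbf 1$.

**Lemma 3.** *If $\chi_\infty<2^{-21}$, there is a grouping with $m\ge1$ groups such that:*

*(i) $\phi(B)\le448\chi_\infty$ for every group $B$;*

*(ii) $\lambda_k\le2\chi_\infty$ for every $k>m$;*

*(iii) $|U|\le8\sum_B\partial B$.*

**Proof Sketch.** We take as many disjoint sets of leakage at most $1/8$ as possible. Replacing each set $B$ by a level set of $M\mathbf 1_B$ halves its leakage, up to an error of order $\chi_\infty$. Levels above $1/2$ keep the sets disjoint, and this is why no loss depends on their number. Maximality then rules out any further eigenvalue near one. The full proof is in Appendix A.3. ∎

**Lemma 4.** *There is a grouping with $\sum_B\phi(B)+\mathrm{tr}\,R_{\mathcal B}\le10^5\chi_1$.*

**Proof Sketch.** We distribute $\chi_1$ among the features and set aside those with a relatively large share. For any two remaining features, the corresponding rows of $K$ are either very close or well separated. Closeness is then an equivalence relation, and its classes provide the groups. The full proof is in Appendix A.4. ∎

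**Proof of Theorem 2.** The middle expression in (3) equals $\chi_1+\|M-\Pi\|_F^2$. Together with Lemma 4, this proves the bounds on $\kappa_1$.

Now take any grouping with $m$ groups and largest leakage $\bar\phi$. For $g=\sum_B\alpha_B\mathbf 1_B$, only pairs that are not in a common group contribute to (2). Using $(g_j-g_l)^2\le2g_j^2+2g_l^2$ on these pairs,

$$\mathcal E(g)\le2\sum_B\alpha_B^2\,\partial B\le2\bar\phi\,\|g\|^2. \tag{4}$$

By the Courant–Fischer theorem, $1-\lambda_k\le2\bar\phi$ for $k\le m$, and $\lambda_k\le\|R_{\mathcal B}\|$ for $k>m$. Hence $\chi_\infty\le2\kappa_\infty$.

The empty grouping gives $\kappa_\infty\le1$, which proves the upper bound when $\chi_\infty\ge2^{-21}$. Otherwise take the grouping of Lemma 3, and let $E$ be the orthogonal projection onto the first $m$ eigenvectors of $M$. The other eigenvalues are at most $1/2$, so $\|(I-E)g\|^2\le2\mathcal E(g)$. By (4), $\|(I-E)\Pi\|^2\le4\bar\phi$.

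The orthogonal projections $E$ and $\Pi$ have the same rank, so $\|(I-\Pi)E\|=\|(I-E)\Pi\|$. Since $M\preceq E+2\chi_\infty I$, we get $\|R_{\mathcal B}\|\le4\bar\phi+2\chi_\infty$. Therefore $\kappa_\infty\le(5\cdot448+2)\chi_\infty$. ∎

### 3.5. Sparsity and Radial Sensitivity

Step A5 decreases the activations $\|z_i\|_1$. We summarize them by

$$s=\frac1L\sum_i\mu_i\|z_i\|_1^2.$$

This weighted mean is at least one, and at most the largest number of active features in a sample.

**Theorem 3.** *For all weights and all batches, $\mathrm{tr}\,M\ge L/s$. Moreover, at least one of the following holds:*

*(a) $\chi_\infty\ge2^{-21}/s$;*

*(b) there is a grouping with at least $L/(2s)$ groups, each of leakage at most $448\chi_\infty$, such that*

$$\frac1L\sum_i\mu_i\Bigl(1-\max_Bp_i(B)\Bigr)\le4032\,\chi_\infty.$$

**Proof.** Hölder's inequality gives $1=\|z_i\|^6\le\|z_i\|_1^2\,\|z_i\|_4^4$. With Jensen's inequality,

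$$\mathrm{tr}\,M=\sum_i\mu_i\|z_i\|_4^4\ge\sum_i\mu_i\|z_i\|_1^{-2}\ge L/s.$$

If (a) fails, Lemma 3 applies. By (ii), $L/s\le m+2\chi_\infty L$, so $m\ge L/(2s)$. Also,

$$1-\max_Bp_i(B)\le1-\sum_Bp_i(B)^2=p_i(U)+\sum_Bp_i(B)\bigl(1-p_i(B)\bigr).$$

Summing with the weights $\mu_i$ gives $|U|+\sum_B\partial B$. By (iii) and (i), this is at most $9\cdot448\,\chi_\infty L$. ∎

There is a similar statement for the total sensitivity. The trace of $M$ is the distortion of the empty grouping. If no grouping reduces the distortion below a fraction $\gamma$ of this value, then Theorems 2 and 3 give $\chi_1\ge10^{-5}\gamma L/s$.

## 4. Validation on Explicit Examples

The following examples are computed exactly. In each of them $W=I$.

### 4.1. A Radius Stored in Another Sample

Let $x_1=(1,1)$ and $x_2=(r,0)$ with $r>0$. Then $z_2=(1,0)$ for every $r$, while $z_1$ is proportional to $(1,\sqrt{1+r^2})$. The radius of the second sample can be read from the representation of the first.

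Here $\lambda_2=r^2/(2+r^2)$. At $r=\sqrt2$ the sensitivity $\chi_\infty$ takes its largest possible value, $1/4$. As $r\to\infty$ the code becomes one-hot and the sensitivity tends to zero.

### 4.2. Optimality of the Order $1/s$

Let $X$ be the incidence matrix of a projective plane of order $q$, so that $N=O=L=q^2+q+1$. Then $\mu_i=1$, $s=q+1$, and

$$M=\frac{qI+\mathbf 1\mathbf 1^{\top}}{(q+1)^2}.$$

All eigenvalues but the first equal $\lambda=q/(q+1)^2$, so $\chi_\infty<1/s$. Yet every set of at most $L/2$ features has leakage $(1-\lambda)(1-|B|/L)\ge3/8$. For large $q$, alternative (b) of Theorem 3 fails. The threshold in alternative (a) can therefore be improved by at most a constant factor.

### 4.3. Necessity of Ungrouped Features

Index the features by $0,\dots,n$, and let $x_i=e_0+e_i$ for $1\le i\le n$, with $n\ge2$. Then $M_{00}=M_{0i}=1/(n+1)$ and $M_{ii}=n/(n+1)$. The eigenvalues are $1$, $0$ and $n/(n+1)$, so $\chi_\infty<1/n$.

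Suppose that feature $0$ belongs to a group. If this group contains two other features $i,k$, the vector $e_i-e_k$ shows that $\|R_{\mathcal B}\|\ge n/(n+1)$. Otherwise its leakage is at least $(n-1)/(2n+2)$. So the upper bound on $\kappa_\infty$ would be false if groupings had to cover every feature.

## 5. Discussion

Our results are consistent with the theorem of Zennaro and Chen (2018) on collinear samples, but they change its interpretation. Step A4 removes the direct effect of a radius on its own sample. It does not remove the effect of that radius on the scales of the features, which all samples share.

For small batches this indirect effect preserves everything. With $O=243$, the size of a $9\times9$ colour patch, and $L=486$, the encoding is generically lossless for every $N$ from $2$ to $486$. For batches much larger than $L$, at most $L-1$ radial degrees of freedom survive. In this counting sense most radial information is indeed lost.

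The strength of what survives depends on training. The ideal outcome of step A5, in which every sample reaches a basis vector, is a hard clustering, and it does ignore the radii. For a code that becomes sparser while remaining soft, Section 3.5 shows that the guaranteed sensitivity increases.

The analysis has limits. Theorem 1 concerns uniqueness, and gives no efficient algorithm for recovering the signs. The sensitivities weight sample $i$ by $\mu_i$; their unweighted versions differ by a factor of at most $\max_i\mu_i/\min_i\mu_i$. The absolute constants are large and have not been optimized. Finally, we have not treated the smoothed absolute value used in implementations.

## 6. Concluding Remarks

We have shown that sparse filtering discards the radii exactly when it produces a hard clustering, and that this equivalence is stable uniformly in all dimensions. We have also found the exact range of batch sizes in which it generically loses only signs and a common scale.

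Propositions 1 and 2 and Theorems 2 and 3 use only the fact that the map $x\mapsto|Wx|$ is non-negative and positively homogeneous. They therefore hold unchanged for any bias-free ReLU network whose outputs pass through steps A3 and A4. When invariance to the radii is wanted in such a model, it can be guaranteed by normalizing the samples before they are mixed across the batch.

## Appendix A. Proofs

### A.1. Lemma 1

We include a short proof of this known result, by a Fourier construction. The coefficient matrix of $\Sigma(W,WX)$ is polynomial in $(W,X)$, and $(\mathbf 1,X)$ is always a solution. A minor that is non-zero at one complex point is non-zero at almost every real point. So it suffices to find one complex pair $(W,X)$ for which the solution space is a line.

Let $r=L-O$, and let $f_k=(e^{2\pi\mathrm i jk/L})_j$ for $k\in\mathbb Z/L\mathbb Z$. Let the columns of $W$ be the $f_k$ with $k\notin\{1,\dots,r\}$. Since $Nr\ge L-1$, we can cover $\{1,\dots,L-1\}$ by $N$ intervals $\{a_i+1,\dots,a_i+r\}$ with $0\le a_i\le L-1-r$. Each $f_{-a_i}$ is a column of $W$, so we can choose $x_i$ with $Wx_i=f_{-a_i}$.

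Write $g=\sum_k\hat g_kf_k$. The vector $g\circ f_{-a_i}$ lies in the range of $W$ only if $\hat g$ vanishes on the $i$-th interval. Hence $g$ is constant in every solution. Since $W$ is injective, $g$ determines $X'$. ∎

### A.2. Lemma 2

**A zero–one law.** A homogeneous linear system has a solution with $g_j\ne0$ if and only if deleting the column of $g_j$ does not lower its rank. If this holds for each $j$, the system is solvable, because a real vector space is not a finite union of proper subspaces. The ranks of polynomial matrices are constant almost everywhere. So in any polynomial family of systems, solvability holds either almost everywhere or almost nowhere.

**The case $N(L-O)\ge L$.** Suppose that $\Sigma(W,\sigma\circ WX)$ is solvable almost everywhere. By permuting the rows of $W$, the same is true for every row permutation of $\sigma$. Fix $W$, with no zero row, such that all these systems are solvable for almost every $X$.

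Let $\mathcal V$ be the closure of the set of all matrices $\mathrm{diag}(g)WX$. We may take $\|g\|=1$, so $\mathcal V$ is semialgebraic of dimension at most $L-1+NO<LN$.

Let a tuple $(A_1,\dots,A_L)\in GL_N(\mathbb R)^L$ act on $\mathbb R^{L\times N}$ by multiplying row $j$ on the right by $A_j$. Let $\Gamma$ be the group of tuples that map $\mathcal V$ onto itself. It contains every constant tuple $(A,\dots,A)$.

Let $S_j$ be the diagonal matrix formed from row $j$ of $\sigma$. Solvability gives $\sigma\circ WX\in\mathcal V$ for almost every $X$, and hence for every $X$. Since $\mathcal V$ is closed and stable under row scalings, $\sigma\circ\mathcal V\subseteq\mathcal V$. This map is an involution, so $(S_1,\dots,S_L)\in\Gamma$. The same holds for every permutation of this tuple.

Since $\sigma$ has rank at least two, some product $T=S_jS_l$ is not a scalar matrix. Multiplying two permuted tuples that differ by exchanging $S_j$ and $S_l$, we find that $\Gamma$ contains every tuple with $T$ in two positions and $I$ elsewhere.

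Choose $a,b$ with $T_{aa}=-T_{bb}$, and put $G=I+e_ae_b^{\top}$ and $T'=GTG^{-1}$. Then $TGT=G^{-1}$, so $TT'=G^{-2}$. As $L\ge3$, the group $\Gamma$ contains

$$(T,T,I,I,\dots)\qquad\text{and}\qquad(T',I,T',I,\dots),$$

the second by conjugation with a constant tuple. The square of their product is $(G^{-4},I,\dots,I)$.

The conjugates of $G^{-4}$ in $GL_N(\mathbb R)$ include all elementary transvections, which generate $SL_N(\mathbb R)$. The argument applies to each position, so $\Gamma\supseteq SL_N(\mathbb R)^L$. Since $N\ge2$, this group is transitive on the matrices with no zero row. These are dense, and $\mathcal V$ contains one of them. Hence $\mathcal V=\mathbb R^{L\times N}$, which contradicts the bound on its dimension.

**The case $N(L-O)=L-1$.** Fix $W$ such that Lemma 1 holds for almost every $X$, and let $\Psi(g,X)=\mathrm{diag}(g)WX$. By Lemma 1, the differential of $\Psi$ has a one-dimensional kernel almost everywhere. Its rank is then $L+NO-1=LN$, so $\Psi$ is a submersion almost everywhere.

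In particular, $\Sigma(W,Y)$ is solvable on a non-empty open set of matrices $Y$. By the zero–one law it is solvable for almost every $Y$. Preimages of null sets under $\Psi$ are null, so $\Sigma(W,\sigma\circ\Psi(g,X))$ is solvable for almost every $(g,X)$. Invertible row scalings of $Y$ do not affect solvability, and the claim follows. ∎

### A.3. Lemma 3

Write $\chi=\chi_\infty$. Step 1 combines the self-improvement idea of Kun (2016) with the observation of Kwok et al. (2013) that thresholding is more efficient for functions close to step functions. Step 2 uses a splitting argument of the kind found in Oveis Gharan and Trevisan (2014).

**Step 1: sharpening a set.** We claim that if $\phi(B)\le1/8$, there is a non-empty $B'\subseteq\{j:(M\mathbf 1_B)_j>1/2\}$ with

$$\phi(B')\le\tfrac12\phi(B)+224\chi. \tag{5}$$

Let $g=M\mathbf 1_B\in[0,1]^L$. Then

$$\sum_{j\in B}(1-g_j)=\sum_{j\notin B}g_j=\partial B,\qquad \mathcal E(g)=\mathbf 1_B^{\top}M^2(I-M)\mathbf 1_B\le\chi|B|.$$

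At most $4\partial B\le|B|/2$ elements of $B$ have $g_j\le3/4$. So the level sets $B_t=\{j:g_j>t\}$ have size at least $|B|/2$ for $t\in[1/2,3/4]$. Similarly, the set $H=\{j:1/2<g_j<3/4\}$ has size at most $4\partial B+2\partial B$.

Let $\bar g$ be $g$ clipped to the interval $[1/2,3/4]$. Then

$$\int_{1/2}^{3/4}\partial B_t\,dt=\sum_{j<l}M_{jl}\,|\bar g_j-\bar g_l|.$$

If neither $j$ nor $l$ is in $H$, then $|\bar g_j-\bar g_l|$ is $0$ or $1/4$, and so it is at most $4(g_j-g_l)^2$. The remaining pairs have total weight at most $|H|$. By the Cauchy–Schwarz inequality, the integral is at most $4\mathcal E(g)+\sqrt{|H|\,\mathcal E(g)}$. Thus for some $t\in[1/2,3/4]$,

$$\phi(B_t)\le32\chi+8\sqrt{6\chi\,\phi(B)}\le224\chi+\tfrac12\phi(B).$$

This proves (5). For disjoint sets $B$, the vectors $M\mathbf 1_B$ sum to at most $\mathbf 1$, so the sharpened sets are again disjoint.

**Step 2: choosing the groups.** Let $m$ be the largest number of disjoint non-empty sets of leakage at most $1/8$. The set of all features shows that $m\ge1$. Among such families of $m$ sets, choose one whose largest leakage is minimal. By Step 1, this leakage is at most $448\chi$.

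Replace each set by a non-empty subset of minimal leakage, and let $\mathcal B$ be the resulting grouping. It satisfies (i). Moreover, $\phi(A)\ge\phi(B)$ whenever $\emptyset\ne A\subseteq B\in\mathcal B$.

By the maximality of $m$,

$$\partial A\ge|A|/8\qquad\text{for all }A\subseteq U. \tag{6}$$

Since $\partial U\le\sum_B\partial B$, this gives (iii).

Next, split a group $B$ into two non-empty parts $A$ and $A'$. We have $\partial A+\partial A'=\partial B+2M(A,A')$ and $\partial A'\ge\phi(B)|A'|$. Therefore

$$\phi(A)\le\phi(B)+2M(A,A')/|A|,$$

and symmetrically for $A'$. Here $\phi(B)\le1/16$, and by maximality the two parts cannot both have leakage at most $1/8$. Hence

$$M(A,A')\ge\tfrac1{32}\min\{|A|,|A'|\}. \tag{7}$$

**Step 3: excluding further large eigenvalues.** We recall the standard Cheeger estimate. For a set $V$ of features, let $\mathcal E_V$ be the sum in (2) restricted to pairs inside $V$. Let $f$ be a function on $V$ such that $M(A,V\setminus A)\ge h|A|$ for every subset $A$ of its support. Integrating over the level sets of $f^2$ and applying the Cauchy–Schwarz inequality,

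$$h\|f\|^2\le\sum_{j<l\in V}M_{jl}\,|f_j^2-f_l^2|\le\sqrt{2\,\mathcal E_V(f)}\;\|f\|.$$

It follows that

$$\|f\|^2\le2h^{-2}\mathcal E_V(f). \tag{8}$$

Now let $f\in\mathbb R^L$ be orthogonal to every $\mathbf 1_B$, $B\in\mathcal B$. Write $f=f'+f''$, where $f'$ is supported on the groups and $f''$ on $U$.

On a group $B$, let $\beta$ be a median of $f$. The positive and negative parts of $f-\beta$ are each supported on at most half of $B$, and their energies sum to at most $\mathcal E_B(f)$. Since $f$ has mean zero on $B$, (7) and (8) give

$$\sum_{j\in B}f_j^2\le\sum_{j\in B}(f_j-\beta)^2\le2^{11}\mathcal E_B(f).$$

Thus $\|f'\|^2\le2^{11}\mathcal E(f)$. Applying (8) on the set of all features, with (6) and $\mathcal E(f')\le\|f'\|^2$, we get

$$\|f''\|^2\le2^7\mathcal E(f'')\le2^8\bigl(\mathcal E(f)+\|f'\|^2\bigr).$$

Altogether $\|f\|^2\le2^{20}\mathcal E(f)$ on a subspace of codimension $m$. So $1-\lambda_k\ge2^{-20}>2\chi$ for $k>m$. Every eigenvalue satisfies $\min\{\lambda_k,1-\lambda_k\}\le2\chi$, and (ii) follows. ∎

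### A.4. Lemma 4

The cleaning argument below is in the spirit of those used in correlation clustering (Bansal et al., 2004).

Write $M_{jl}=\langle v_j,v_l\rangle$; for sparse filtering, $v_j$ is row $j$ of $K$. No $v_j$ is zero, because $M\mathbf 1=\mathbf 1$. Put

$$a_j=\|v_j\|^2,\qquad b_j=\sum_lM_{jl}\|v_j-v_l\|^2,\qquad \delta(j,l)=\frac{\|v_j-v_l\|}{\max\{\|v_j\|,\|v_l\|\}}.$$

Expanding the squares gives $\sum_jb_j=2\chi_1$. For any grouping,

$$\mathrm{tr}\,R_{\mathcal B}=\sum_B\frac1{2|B|}\sum_{j,l\in B}\|v_j-v_l\|^2+\sum_{j\in U}a_j. \tag{9}$$

Call a feature $j$ *good* if $b_j\le a_j/6400$, and *bad* otherwise.

**Step 1: a gap in the distances.** For good $j$, let $C_j=\{l:\|v_l-v_j\|\le\|v_j\|/40\}$. Markov's inequality gives $M(j,C_j)\ge3/4$.

Let $j,k$ be good, with $\delta(j,k)\le1/5$ and $\|v_j\|\le\|v_k\|$. For $l\in C_k$,

$$M_{kl}\ge\tfrac{39}{40}a_k,\qquad |M_{jl}-M_{kl}|\le\tfrac15\cdot\tfrac{41}{40}a_k.$$

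So $M_{jl}\ge M_{kl}/2$, and $M(j,C_k)\ge3/8$. Since $3/4+3/8>1$, the sets $C_j$ and $C_k$ meet. Therefore $\delta(j,k)\le1/20$.

If $\delta(j,k)\le1/20$, then $\|v_j-v_k\|\le\frac1{19}\min\{\|v_j\|,\|v_k\|\}$. Two consecutive steps of this kind give $\delta\le2/19<1/5$. By the previous paragraph, $\delta\le1/20$ is an equivalence relation on the good features. For $j,l$ in a common class,

$$a_j\ge0.9\,a_l,\qquad M_{jl}\ge0.9\,a_j. \tag{10}$$

**Step 2: the boundaries of the classes.** For a class $B$, put $a(B)=\sum_{j\in B}a_j$ and $\gamma_B=\sum_{j\in B}a_jM(j,B^c)$. By (10), $\gamma_B\ge0.9\,a(B)\phi(B)$.

Let $j\in B$ and $l\notin B$. If $\delta(j,l)>1/5$, then $a_j\le25\|v_j-v_l\|^2$. Otherwise $l$ is bad by Step 1, and $a_j\le2a_l$. The columns of $M$ sum to one, so

$$\sum_B\gamma_B\le25\sum_{j\text{ good}}b_j+2\sum_{l\text{ bad}}a_l. \tag{11}$$

**Step 3: the grouping.** Let $\mathcal B$ consist of the classes with $\phi(B)<1/2$. A class that is left out contributes $a(B)\le3\gamma_B$ to (9).

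For a class that is kept, the Cauchy–Schwarz inequality gives

$$a(B)\ge\frac1{|B|}\Bigl\|\sum_{j\in B}v_j\Bigr\|^2=1-\phi(B)>\tfrac12.$$

Hence $\phi(B)\le3\gamma_B$. By (10), $M_{jl}\ge0.81\,a(B)/|B|\ge0.4/|B|$ for $j,l\in B$. The contribution of $B$ to (9) is therefore at most $2\sum_{j\in B}b_j$.

Adding the bad features and using (11),

$$\sum_{B\in\mathcal B}\phi(B)+\mathrm{tr}\,R_{\mathcal B}\le77\sum_{j\text{ good}}b_j+7\sum_{l\text{ bad}}a_l\le7\cdot6400\sum_jb_j\le10^5\chi_1.\qquad∎$$
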